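# Do Transformers need exponential size to approximate sequence-to-sequence functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers of fixed width can approximate every continuous permutation equivariant function of $n$ tokens in $[0,1]^d$. The standard construction is a lookup table whose size is exponential in $n$, and Yun et al. (2020) argued that this cost is unavoidable. We show that it is avoidable, and we determine the true cost. For 1-Lipschitz equivariant functions and a fixed $L^2$ error $\epsilon\le1$ on the whole output sequence, the optimal number of parameters is polynomial in $n$ if $d=1$, is $n^{\Theta(\epsilon^{-2}\log n)}$ if $d=2$, and is $\exp(\Theta(\epsilon^{-2}n^{1-2/d}\log n))$ if $d\ge3$. These rates come from one formula that holds for all $n$ and $\epsilon$. The upper bound uses blocks with one head and four neurons, and a single layer of average attention. The lower bound holds for Transformers of any shape with arbitrary real weights. Without equivariance the optimal size is exponential in $n$, so symmetry changes the type of growth.

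## 1 Introduction

Yun et al. (2020) proved that Transformers are universal approximators of permutation equivariant sequence-to-sequence functions. Their network rounds the input to a grid of width $\delta$, gives each token an identifier of its context, and stores one output per identifier. This takes $O(dn\,\delta^{-dn}/n!)$ parameters. In their Section 4.4 they conclude that the count is optimal, because a piecewise constant approximation has that many values to store. On this view, equivariance saves a factor of $n!$ and the exponential dependence on the sequence length remains.

A network need not be a lookup table, however. How large must a Transformer be on long sequences? And how much is equivariance really worth?

We answer both questions for Lipschitz functions in the $L^2$ distance. The answer depends on the token dimension through the sum $\sum_{j\le n}j^{-2/d}$. This sum is the order of the squared distance between two random inputs after their tokens have been optimally matched (Ajtai et al., 1984). It is bounded for $d=1$, logarithmic for $d=2$, and a power of $n$ for $d\ge3$. Exponential size is never needed.

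### 1.1 Summary of our contributions

- We approximate every 1-Lipschitz equivariant function by a fixed-width Transformer with $n^{O(1)}e^{O(S)}$ blocks, for an explicit exponent $S=S(n,\epsilon)$ that is $o(n)$ for fixed $\epsilon$ (Theorem 2). The result extends to all continuous equivariant functions (Corollary 5).
- We prove that $n^{-O(1)}e^{\Omega(S)}$ parameters are necessary, whatever the depth, embedding dimension, number of heads and size of the weights (Theorem 3).
- We show that the saving needs both symmetry and a new construction. Exponential size is necessary without equivariance (Theorem 4), and for every lookup table when $d\ge2$ and $\epsilon$ is small (Claim 14).

### 1.2 Related works & notation

**Approximation rates for Transformers.** Kajitsuka & Sato (2024) reduced the contextual mapping of Yun et al. to one attention layer. For Lipschitz targets, He et al. (2026) show that $O(\epsilon^{-dn})$ blocks suffice and $\Omega(\epsilon^{-dn/4})$ are necessary. Lai & Sun (2026) and de Feo (2026) treat smoother targets, and the latter proves optimality under continuous parameter selection. Siegel et al. (2026) give rates for equivariant targets. These rates concern $\epsilon\to0$ with $n$ fixed, and their exponents are proportional to $dn$. Takakura & Suzuki (2023) handle infinite sequences under anisotropic smoothness assumptions. To our knowledge, no earlier result determines the dependence on $n$ for Lipschitz equivariant functions.

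**Approximation in high dimension.** Bachmayr et al. (2021) show that symmetry reduces the curse of dimensionality in polynomial approximation of smooth functions. Truncated orthogonal expansions of Lipschitz functions appear in Hsu et al. (2021) for the cube and in Adcock et al. (2024) for Gaussian measures. We use the same truncation argument after a change of coordinates. Lanthaler (2024) derives size lower bounds from the metric entropy of Lipschitz functionals.

**Borrowed tools.** Our coordinates come from the $k$-d tree (Bentley, 1975), in the spirit of the recursive matching of Ajtai et al. Our planar features are the Fourier statistics used in matching problems (Bobkov & Ledoux, 2021). Encoding a multiset by a sum is due to Zaheer et al. (2017), and computing on the digits of one real number goes back at least to Moore (1990). The step from pseudo-dimension to network size is standard, and He et al. use it for Transformers.

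**Notation.** Throughout, $d\ge1$ is fixed and $n\ge2$. Positive constants $c,C$ depend only on $d$ and may change from line to line, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the entrywise $\ell^2$ norm and $\Omega=[0,1]^{d\times n}$. The tokens of $X\in\Omega$ are its columns $x_1,\dots,x_n$. A random $X$ is uniform on $\Omega$.

## 2 Transformer networks

A block applies the following two layers, where $\sigma$ is the columnwise softmax:
$$X\mapsto X+\sum_{i=1}^hW_O^iW_V^iX\,\sigma[(W_K^iX)^TW_Q^iX],\qquad X\mapsto X+W_2\,\mathrm{ReLU}(W_1X+b_1\mathbf 1^T)+b_2\mathbf 1^T.$$
As in Yun et al., $\mathcal T^{h,m,r}$ consists of the compositions of blocks on $\mathbb R^{d\times n}$ with $h$ heads of size $m$ and $r$ hidden neurons. The class $\mathcal T_{\rm P}^{h,m,r}$ also adds a positional encoding $E$ to the input.

Our lower bounds apply to *general Transformers*. These are maps $X\mapsto W_{\rm out}\,g(W_{\rm in}X+E)$, where $g$ is a composition of blocks with any embedding dimension and any $h,m,r$. Their size is the total number of entries in their weight matrices and biases.

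Let $\mathcal L$ be the set of maps $f:\Omega\to\mathbb R^{d\times n}$ with $\|f(X)-f(Y)\|\le\|X-Y\|$. Let $\mathcal L_{\rm PE}$ consist of those with $f(XP)=f(X)P$ for all permutation matrices $P$. The error is
$$\mathsf d_2(f,g)=\Big(\int_\Omega\|f(X)-g(X)\|^2\,dX\Big)^{1/2}.$$
It is not divided by the sequence length, so error $\epsilon$ means a root mean square error of $\epsilon/\sqrt n$ per token.

Let $s(t)=\log(1+t)+t\log(1+1/t)$ be the entropy of a geometric variable with mean $t$. Our exponent is
$$S(n,\epsilon)=\sum_{j=1}^n s\big(\epsilon^{-2}j^{-2/d}\big).$$
The function $s$ is increasing and concave with $s(0)=0$. Hence
$$s(at)\le a\,s(t)\qquad(a\ge1),\tag{1}$$
and changing $\epsilon$ by a constant factor changes $S$ by at most a constant factor.

**Claim 1.** *Put $M=\epsilon^{-d}$ and $\mu=n\epsilon^d$. If $\epsilon\le1$, then*
$$S(n,\epsilon)\asymp\begin{cases}n\log(2/\mu)&\mu\le1,\\ M&\mu\ge1,\ d=1,\\ M\log^2(2\mu)&\mu\ge1,\ d=2,\\ M\mu^{1-2/d}\log(2\mu)&\mu\ge1,\ d\ge3.\end{cases}$$
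*The upper bounds hold for all $\epsilon>0$.*

The proof is in Appendix A.

## 3 Equivariance removes the exponential dependence on the sequence length

**Theorem 2.** *For every $\epsilon>0$ and $f\in\mathcal L_{\rm PE}$, some $g\in\mathcal T^{1,1,4}$ with at most $n^Ce^{CS(n,\epsilon)}$ blocks satisfies $\mathsf d_2(f,g)\le\epsilon$. Only one attention layer of $g$ is nonzero, and its attention weights are uniform.*

Each such block has $O(d)$ parameters, and $\mathcal T^{1,1,4}$ is contained in the class $\mathcal T^{2,1,4}$ used by Yun et al. No Transformer does substantially better.

**Theorem 3.** *For every $\epsilon>0$ there is an $f\in\mathcal L_{\rm PE}$ such that every general Transformer $g$ with $\mathsf d_2(f,g)\le\epsilon$ has size at least $n^{-C}e^{cS(n,\epsilon)}$.*

Thus the optimal size $W$ satisfies
$$\log(nW)\asymp\log n+S(n,\epsilon)$$
uniformly in $n$ and $\epsilon$. With Claim 1, this gives the rates in the abstract. For $n\le\epsilon^{-d}$, the exponent $S$ has the order of $\log(\epsilon^{-dn}/n!)$, so the factorial correction describes short sequences. At $n\approx\epsilon^{-d}$ the growth slows down. This does not happen without symmetry.

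**Theorem 4.** *Theorems 2 and 3 hold with $\mathcal L$, $\mathcal T_{\rm P}^{1,1,4}$ and $n\,s(\epsilon^{-2})$ in place of $\mathcal L_{\rm PE}$, $\mathcal T^{1,1,4}$ and $S(n,\epsilon)$.*

The Lipschitz assumption only fixes a scale.

**Corollary 5.** *Let $f$ be equivariant on $\Omega$, and suppose $\|f(X)-f(Y)\|\le\epsilon/4$ whenever $\|X-Y\|\le\delta$. Then some $g\in\mathcal T^{1,1,4}$ with at most $n^Ce^{CS(n,\delta)}$ blocks satisfies $\mathsf d_2(f,g)\le\epsilon$.*

These last two results are proved in Appendix D.

### 3.1 A key step: unordered tokens have independent coordinates

Consider the binary tree with $n$ nodes, numbered breadth first, with the following shape. If the subtree of node $j$ has $n_j$ nodes, then its left and right subtrees have $n_j^-=\lfloor(n_j-1)/2\rfloor$ and $n_j^+=\lceil(n_j-1)/2\rceil$ nodes. A node at depth $t$ is assigned the axis $1+(t\bmod d)$.

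A matrix $Z\in[0,1]^{d\times n}$ places one token at each node. The root receives the box $[0,1]^d$. Node $j$ puts its token at relative position $Z_{:,j}$ in its box, cuts the box through this token perpendicular to its axis, and passes the two parts to its children. Let $\Gamma(Z)\in\Omega$ list the resulting tokens.

**Lemma 6.** *Almost surely, $X=\Gamma(Z)P$ for a unique $Z=Z(X)$ and a unique permutation matrix $P=P(X)$. The entries of $Z$ are independent Beta variables. Let $(p_k)$, $k\in\{0,1,\dots\}^{d\times n}$, be the product basis of orthonormal polynomials for their law. If $f\in\mathcal L$ and $F=f\circ\Gamma=\sum_k\hat F_kp_k$, then*
$$\sum_kk_{ij}\|\hat F_k\|^2\le21\,j^{-2/d}\qquad\text{for all }i,j.\tag{2}$$

The idea is that the cut at node $j$ moves $n_j$ tokens but fluctuates by only $n_j^{-1/2}$ times the side of its box. These effects cancel, leaving the side length $j^{-1/d}$. Later coordinates therefore matter less, although $f$ treats all tokens alike. The proof is in Appendix B.1.

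### 3.2 Proof of the upper bound (Theorem 2)

The columns of $f(0)$ are equal, so a final bias can add them, and we may assume $f(0)=0$. Then $\|f\|\le\sqrt{dn}$. By equivariance, $f(X)=F(Z(X))P(X)$.

**Step 1. Approximate $F$ by a sparse polynomial.**

**Proposition 7.** *There is a downward closed set $\Lambda$ with $|\Lambda|\le e^{84dS(n,\epsilon)}$ such that $F_\Lambda=\sum_{k\in\Lambda}\hat F_kp_k$ satisfies $\mathbb E\|F(Z)-F_\Lambda(Z)\|^2\le\epsilon^2/4$.*

*Proof.* Put $\nu_j=84\epsilon^{-2}j^{-2/d}$, $\beta_j=\log(1+1/\nu_j)$ and $\bar\beta=d\sum_j\beta_j\nu_j$. Let $\Lambda=\{k:\sum_{i,j}\beta_jk_{ij}\le\bar\beta\}$. By (2) and Markov's inequality,
$$\sum_{k\notin\Lambda}\|\hat F_k\|^2\le\frac d{\bar\beta}\sum_j21\beta_jj^{-2/d}=\frac{\epsilon^2}4.$$
Moreover,
$$|\Lambda|\le\sum_ke^{\bar\beta-\sum\beta_jk_{ij}}=e^{\bar\beta}\prod_j(1+\nu_j)^d=\exp\Big(d\sum_js(\nu_j)\Big).$$
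Now apply (1). ∎

**Step 2. Evaluate the polynomial by a Boolean circuit.** Let $1/\delta$ be a power of two with $\delta\asymp\min(1,\epsilon^2)n^{-4}$ and a small enough implied constant. Divide $[0,1]^d$ into cells of side $\delta$. A *histogram circuit* reads the cell of one token and the number of tokens in every cell, and returns $d$ fixed-point numbers. Running it at each token defines a map on $\Omega$.

**Lemma 8.** *There are a histogram circuit of size $(n|\Lambda|/\delta)^C$ and a set $\Omega_0\subset\Omega$ of measure at least $1-Cn^2\delta$ such that the map of the circuit is within $0.7\epsilon$ of $f$ in $L^2(\Omega_0)$.*

**Step 3. Run the circuit in a Transformer.**

**Lemma 9.** *For a histogram circuit of size $Q$ and any $\eta>0$, some network in $\mathcal T^{1,1,4}$ with $(Qn/\delta)^C$ blocks agrees with its map outside a set of measure $\eta$. It has one nonzero attention layer, with uniform weights.*

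Take $\eta=\delta$ and clip each output entry to $[-\sqrt{dn},\sqrt{dn}]$, which costs $d$ more layers. Clipping does not increase the error. The exceptional sets add at most $Cn^4\delta\le\epsilon^2/2$ to the squared error, so $\mathsf d_2(f,g)\le\epsilon$. Since $1+\epsilon^{-2}\le e^{S(n,\epsilon)}$, the number of blocks is as claimed. ∎

Lemmas 8 and 9 are proved in Appendices B.2 and B.3.

## 4 Proof of Theorem 3: reading and writing a context

The coordinates $Z(X)$ are discontinuous, so they do not directly give hard Lipschitz functions. We instead read the context through Lipschitz statistics, apply a random map, and write the result across the tokens. The lemmas of this section are proved in Appendix C.

### 4.1 Reading the context

**Definition 10.** An $(a,H)$-*feature map at scale $\epsilon$* consists of a permutation invariant $a$-Lipschitz map $\Psi:\Omega\to\mathbb R^D$, a set $G\subset\Omega$ of measure at least $1/a$, and a $(1/\epsilon)$-Lipschitz map $\Phi$ from $\Psi(G)$ to the unit sphere of a Euclidean space, such that

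1. $D\le an$ and $\epsilon D^{1/d}\le a\sqrt n$;
2. $\iint_{G\times G}\langle\Phi(\Psi(X)),\Phi(\Psi(X'))\rangle^2\,dX\,dX'\le e^{-2H}$.

This is a Lipschitz, average-case analogue of a contextual mapping: typical contexts receive nearly orthogonal vectors.

**Lemma 11.** *There is a constant $a=a(d)$ such that, for all $n$ and $\epsilon$, either $S(n,\epsilon)\le C\log n$ or there is an $(a,cS(n,\epsilon))$-feature map at some scale $\epsilon'\ge\epsilon$.*

### 4.2 Writing the output

**Lemma 12.** *There is $b=b(a,d)\in(0,1)$ with the following property. Suppose an $(a,H)$-feature map exists at scale $\epsilon$. If a finite set $\mathcal N$ approximates every $f\in\mathcal L_{\rm PE}$ with $\sup\|f\|\le\epsilon$ to within $b\epsilon$, then $\log|\mathcal N|\ge be^H$.*

### 4.3 Counting Transformers

**Lemma 13.** *Clip the output entries of all general Transformers of size at most $W$ to $[-\epsilon,\epsilon]$. For $0<\eta<1$, the resulting class has a $\mathsf d_2$-cover of radius $\eta\epsilon$ whose cardinality has logarithm at most $(nW)^C\log(2/\eta)$.*

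*Proof of Theorem 3.* Apply Lemma 11 with $2\epsilon/b$ in place of $\epsilon$. If $S\le C\log n$, there is nothing to prove. Otherwise, by (1), there is a feature map at a scale $\epsilon'\ge2\epsilon/b$ with $H\ge cS(n,\epsilon)$.

Suppose every $f\in\mathcal L_{\rm PE}$ is within $\epsilon$ of a Transformer of size at most $W$. Clipping to $[-\epsilon',\epsilon']$ does not increase the error when $\sup\|f\|\le\epsilon'$. Lemma 13 with $\eta=b/2$ then gives a set $\mathcal N$ that approximates these functions to within $b\epsilon'$. By Lemma 12, $(nW)^C\ge be^H$. ∎

### 4.4 Tightness of lookup tables

The count of Yun et al. does reflect the cost of their method, even on the simplest target.

**Claim 14.** *Suppose $g$ takes at most $Q$ values up to column permutations and $\mathsf d_2(\mathrm{id},g)\le\epsilon$. Then*
$$Q\ge\frac1{2\,n!}\Big(\frac{dn}{4\pi e\epsilon^2}\Big)^{dn/2}.$$

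*Proof.* By Markov's inequality, $Qn!$ balls of radius $\sqrt2\epsilon$ cover half of $\Omega$. Each has volume at most $(4\pi e\epsilon^2/(dn))^{dn/2}$. ∎

For fixed $\epsilon\le1/5$, a table thus needs $e^{\Omega(n)}$ entries when $d=2$ and $e^{\Omega(n\log n)}$ entries when $d\ge3$. Theorem 2 improves on every construction of this kind.

## 5 Discussion

**Average attention.** Yun et al. found that average attention performs poorly in experiments. Yet one layer of it attains the optimal worst-case size, up to a power of that size and a polynomial in $n$. A superpolynomial advantage for input-dependent attention cannot come from the worst case over $\mathcal L_{\rm PE}$.

**Limitations.** Our constants depend on $d$, and the slower growth begins only at $n\approx\epsilon^{-d}$. We do not match the constants in the exponents, so for fixed $n$ the rates in Section 1.2 are sharper. The upper bound uses very large weights, as does the construction of Yun et al. We treat only the $L^2$ distance under the uniform measure.

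## References

- Adcock, Griebel, Maier (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
- Ajtai, Komlós, Tusnády (1984). On optimal matchings. *Combinatorica*.
- Anthony, Bartlett (1999). *Neural Network Learning: Theoretical Foundations*.
- Bachmayr, Dusson, Ortner, Thomas (2021). Polynomial approximation of symmetric functions. arXiv:2109.14771.
- Bentley (1975). Multidimensional binary search trees used for associative searching. *Comm. ACM*.
- Bobkov, Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.*
- de Feo (2026). Approximation theory for Transformers. arXiv:2612.28866.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- He, Jiao, Lu, Yang (2026). Approximation error upper and lower bounds for Hölder class with Transformers. arXiv:2605.07463.
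- Hsu, Sanford, Servedio, Vlatakis-Gkaragkounis (2021). On the approximation power of two-layer networks of random ReLUs. *COLT*.
- Kajitsuka, Sato (2024). Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*.
- Lai, Sun (2026). Standard Transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555.
- Lanthaler (2024). Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
- Moore (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*
- Siegel, Hordan, Lawrence, Syed, Dym (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
- Takakura, Suzuki (2023). Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*.
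- Yun, Bhojanapalli, Rawat, Reddi, Kumar (2020). Are Transformers universal approximators of sequence-to-sequence functions? *ICLR*.
- Zaheer et al. (2017). Deep sets. *NeurIPS*.

## A Proof of Claim 1

The terms of $S$ decrease in $j$, so
$$S\le\int_0^ns\big((M/t)^{2/d}\big)\,dt=M\int_0^\mu s(t^{-2/d})\,dt.$$
We have $s(t)\asymp\log(1+t)$ for $t\ge1$ and $s(t)\asymp t\log(2/t)$ for $t\le1$. Integrating gives the four stated orders.

For $j\ge2$, the first integral over $[j-1,j]$ is at most four times the $j$-th term of $S$, by (1). If $M\ge1$, the integral over $[0,1]$ is at most $Cs(M^{2/d})$. This gives the reverse bound for $\epsilon\le1$. ∎

## B Proof details of Theorem 2

### B.1 Proof of Lemma 6

**The law of $Z$.** Almost surely, the entries in each row of $X$ are distinct and lie in $(0,1)$. The token at the root must be the one of rank $n_1^-+1$ along the root's axis. Its coordinate on that axis is $\mathrm{Beta}(n_1^-+1,n_1^++1)$, and its other coordinates are independent and uniform. Given this token, the tokens on the two sides are independent uniform samples from the two boxes.

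Induction gives existence, uniqueness and independence. The entry $Z_{ij}$ is $\mathrm{Beta}(n_j^-+1,n_j^++1)$ if $i$ is the axis of node $j$, and $\mathrm{Beta}(1,1)$ otherwise. Let $w_{ij}$ be the sum of the two parameters minus one, which is $n_j$ or $1$ respectively.

**Side lengths.** Let $\ell_{ij}$ be the $i$-th side of the box of node $j$, at depth $t$. It is a product of at least $\lfloor t/d\rfloor$ independent factors, one for each proper ancestor $v$ with axis $i$. Each factor is $\mathrm{Beta}(\alpha,n_v+1-\alpha)$ with $\alpha\le n_v/2+1$, so its second moment is
$$\frac{\alpha(\alpha+1)}{(n_v+1)(n_v+2)}\le\frac14\Big(1+\frac3{n_v+1}\Big).$$
Successive ancestors have $n_v\ge2,4,8,\dots$. Since $j<2^{t+1}$,
$$\mathbb E\,\ell_{ij}^2\le e^34^{-\lfloor t/d\rfloor}\le4e^3j^{-2/d}.$$

**Derivatives.** If $i$ is not the axis of $j$, varying $Z_{ij}$ moves only the token of node $j$, at speed $\ell_{ij}$. Otherwise it moves coordinate $i$ of the $n_j$ tokens in the subtree, each at speed at most $\ell_{ij}$. In both cases $\|\partial_{ij}F\|^2\le w_{ij}\ell_{ij}^2$ almost everywhere along each such line.

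**Coefficients.** For a $\mathrm{Beta}(\alpha,\beta)$ density $\rho$, the orthonormal polynomials satisfy Jacobi's equation
$$-(z(1-z)\rho\,p_k')'=k(k+\alpha+\beta-1)\rho\,p_k.$$
Their derivatives are therefore orthogonal for the weight $z(1-z)\rho$. Integration by parts and Bessel's inequality in the variable $Z_{ij}$ give
$$\sum_kk_{ij}(k_{ij}+w_{ij})\|\hat F_k\|^2\le\mathbb E\big[Z_{ij}(1-Z_{ij})\|\partial_{ij}F\|^2\big]\le w_{ij}\,e^3j^{-2/d}.$$
Divide by $w_{ij}$ and use $e^3<21$. ∎

### B.2 Proof of Lemma 8

Let $L$ be $X$ rounded down to multiples of $\delta$. Let $\Omega_0$ be the event that, in every row, the entries of $L$ and the numbers $0,1$ are pairwise at least $2\delta$ apart. A union bound gives the stated measure.

For $U\in[0,1]^{d\times n}$ and $X\in\Omega_0$, set
$$Y=L+\delta\,UP(L),\qquad f_U(L)=F_\Lambda(Z(Y))P(L).$$
Each row of $Y$ is ordered as in $L$, so $P(Y)=P(L)$. The map $f_U$ is equivariant. Its column at a token therefore depends only on that token's cell and the histogram.

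If $U$ is uniform, then $Y$ is uniform on the grid cube of $L$. Proposition 7 gives $\mathbb E[\|f(Y)-f_U(L)\|^2;\Omega_0]\le\epsilon^2/4$. Fix a value of $U$ for which this holds. Since $\|f(X)-f(Y)\|\le\delta\sqrt{dn}$, the map $f_U$ is within $0.6\epsilon$ of $f$ on $\Omega_0$.

It remains to compute $f_U$ to accuracy $0.1\epsilon$. Put $Q_0=n|\Lambda|/\delta$. As $\Lambda$ is downward closed, $F_\Lambda$ has at most $|\Lambda|$ monomials, all of degree below $|\Lambda|$. Each of our Beta densities is at least $4^{-n}$ on $[1/4,3/4]$. Expansion in the Legendre polynomials of that interval shows that the coefficients of a univariate $p_k$ are at most $2^nC^{k+1}$. Since $\|\hat F_k\|\le\sqrt{dn}$, the coefficients of $F_\Lambda$ are at most $2^{Q_0^C}$.

The entries of $Z(Y)$ are ratios of differences among $0$, $1$ and the entries of $Y$, with denominators at least $\delta$. Hence $Q_0^C$ bits of precision suffice for $U$, the coefficients and all intermediate values. Building the tree and evaluating the polynomial take $Q_0^C$ gates. ∎

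### B.3 Proof of Lemma 9

Setting $W_O=0$ skips an attention layer. Here $x$ denotes one token and $x^{(1)}$ its first coordinate. On bounded inputs, one ReLU with a large bias implements any affine update $x\mapsto x+v(w^Tx+\gamma)$. For integers $x^{(1)}$ and $t$, two ReLUs implement $\mathbb 1\{x^{(1)}\ge t\}$. So one layer can add any vector times the indicator of an interval of integers.

**Quantization.** A layer with three ReLUs sends a coordinate in $[k\delta,(k+1)\delta-\eta']$ to $k\delta$ and fixes all values outside $[k\delta,(k+1)\delta]$. For small $\eta'$, a stack of $d/\delta$ such layers quantizes all tokens outside a set of measure $\eta$.

**Histogram.** Index the cells by $\iota=\sum_i\delta^{-i}x^{(i)}\in\{0,\dots,K-1\}$, where $K=\delta^{-d}$. Affine updates turn the token into $(-1-\iota)e_1$. Next, $K$ interval updates turn it into $2^{w\iota}e_1$, where $w=\lceil\log_2(n+1)\rceil$. Apply attention with $W_K=W_Q=0$, $W_V=e_1^T$ and $W_O=n2^{wK}e_1$. The first coordinate becomes
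$$2^{w\iota}+2^{wK}\sum_{j=1}^n2^{w\iota_j}.$$
The $2wK$ bits of this integer list the token's cell and the histogram.

**Computation.** Regard the first coordinate as a register of $T=C(wK+Q)$ bits, padded with zeros. One layer rotates the register:
$$x^{(1)}\mapsto2x^{(1)}-(2^T-1)\mathbb 1\{x^{(1)}\ge2^{T-1}\}.$$
Nine layers apply any map to its top three bits. The first eight each translate the interval belonging to one bit pattern to its destination minus $2^T$, and the ninth adds $2^T$. With rotations, we can therefore swap adjacent bits, apply gates and erase bits. Each gate of the circuit costs $O(T^2)$ layers.

**Output.** Erase everything except the $d$ outputs, stored as nonnegative integers with the first output in the lowest bits. Remove the bits of the other outputs from the top down. Bit $t$, of value $2^{t'}$ in output $i$, is moved by adding $(2^{t'}e_i-2^te_1)\mathbb 1\{x^{(1)}\ge2^t\}$. Affine updates then restore the scale and offset. ∎

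## C Proof details of Theorem 3

For a partition of $[0,1]^d$ into equal cubes $B$, define
$$\zeta_B(x)=\operatorname{dist}(x,\mathbb R^d\setminus B),\qquad z_B(X)=(\zeta_B(x_1),\dots,\zeta_B(x_n)).$$
The vectors $z_B(X)$ have disjoint supports, and $X\mapsto(z_B(X))_B$ is 1-Lipschitz. Indeed, if $x\in B$ and $y\in B'\ne B$, then $\zeta_B(x)+\zeta_{B'}(y)\le\|x-y\|$.

### C.1 Proof of Lemma 11

Use $M$ and $\mu$ from Claim 1. We treat $\mu\le\mu_1$ and $\mu\ge\mu_0$, where $\mu_1$ is a small constant and $\mu_0$ is a large one. In the intermediate range, enlarge $\epsilon$ by a bounded factor to reach $\mu_0$, and use (1).

#### C.1.1 Short sequences

Take $J=\lceil(2n)^{1/d}\rceil^d$ cubes of side $\ell$, and put $\Psi=(\|z_B\|)_B$. Each token is alone in its cube with probability at least $1/2$. So the event $G$ that at least $n/4$ tokens are alone has probability at least $1/3$. Condition 1 holds because $D=J\asymp n$ and $\mu\le1$.

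Let $\phi(t)$ be the unit vector proportional to $(\max\{0,1-|t/(2\epsilon)-k|\})_{k\in\mathbb Z}$. Only finitely many entries are used on a bounded interval. This map is $(1/\epsilon)$-Lipschitz and has nonnegative entries, and $\phi(t)\perp\phi(t')$ if $|t-t'|\ge4\epsilon$. Put $\Phi(u)=\bigotimes_B\phi(u_B)$. Since $1-\prod t_B\le\sum(1-t_B)$ for $t_B\in[0,1]$, the map $\Phi$ is also $(1/\epsilon)$-Lipschitz.

Condition on $X'$ and on the cubes containing the tokens of $X$. The coordinates of $\Psi(X)$ are then independent, and those of singly occupied cubes have density at most $2d/\ell$. The integral in Condition 2 is at most
$$(16d\epsilon/\ell)^{n/4}\le(C\mu^{1/d})^{n/4}.$$
For small $\mu_1$, this gives $H\ge cn\log(2/\mu)\ge cS$.

#### C.1.2 Long sequences

Take $J\le n$ cubes of side $\ell$, with $J$ chosen below. Put $N=n/J$. Let $\kappa=\lfloor N^{1/8}\rfloor$ if $d=2$, and $\kappa=1$ otherwise. Set
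$$R^2=\sum_{k\in\{1,\dots,\kappa\}^d}\|k\|^{-2}.$$
Thus $R^2\asymp\log(2N)$ if $d=2$, and $R\asymp1$ otherwise.

**Test functions.** For these $k$, define
$$\psi_k(y)=\|k\|^{-1}\prod_{i=1}^d\sin(\pi y^{(i)})\sin(2\pi k_iy^{(i)})$$
on $[0,1]^d$, and zero elsewhere. The vector $\psi=(\psi_k)$ changes sign under $y^{(1)}\mapsto1-y^{(1)}$. It satisfies $\|\psi\|\le R$ and $\int\|\psi\|^2=4^{-d}R^2$. Each $\nabla\psi_k$ is bounded by $C$ and is $C\kappa$-Lipschitz on $\mathbb R^d$. The product rule and orthogonality of the trigonometric system give
$$\int\Big\|\sum_k\alpha_k\nabla\psi_k\Big\|^2\le C\|\alpha\|^2.\tag{3}$$

**One cube.** Fix $B$, and write the tokens as $y_1,\dots,y_n$ in coordinates that make $B$ the unit cube. Let
$$\Xi=N^{-1/2}\sum_j\psi(y_j),$$
and let $\theta$ be the operator norm of its Jacobian with respect to $(y_1,\dots,y_n)$. In these coordinates, $\theta$ has Lipschitz constant at most $C\kappa^{1+d/2}/\sqrt N\le C/R$.

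The quantity $\theta^2$ is the operator norm of the matrix with entries $N^{-1}\sum_j\langle\nabla\psi_k(y_j),\nabla\psi_{k'}(y_j)\rangle$. Its expectation has norm at most $C$ by (3), and each entry has variance at most $C/N$. Hence $\mathbb E\theta^2\le C+C\kappa^d/\sqrt N\le C$.

The summands of $\Xi$ are independent and centered, so $\mathbb E\|\Xi\|^2=4^{-d}R^2$ and $\mathbb E\|\Xi\|^4\le4R^4$. By the Paley–Zygmund and Markov inequalities, there is a constant $\theta_0$ such that
$$\Pr[\|\Xi\|\ge cR,\ \theta\le\theta_0]\ge c.$$
Let $\chi$ equal $1$ below $\theta_0$, equal $0$ above $\theta_0+1$, and be linear between. Let $\Pi_R$ be projection onto the ball of radius $R$. Define
$$\Psi_B=\ell\,\chi(\theta)\,\Pi_R(\Xi).$$
Then $\|\Psi_B\|\le\ell R$ and $\mathbb E\|\Psi_B\|^2\ge c\ell^2R^2$. The Jacobian of $\Psi_B$ with respect to $X$ has norm at most $\theta_0+1+R\cdot C/R\le C$ almost everywhere.

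**All cubes.** Put $\Psi=(\Psi_B)_B$, so $D=J\kappa^d$. Almost everywhere, different $\Psi_B$ depend on disjoint sets of tokens. The Jacobian is thus block diagonal, and $\Psi$ is $C$-Lipschitz.

Let $V=J\ell^2R^2$. Since $\|\Psi\|^2\le V$ and $\mathbb E\|\Psi\|^2\ge cV$, the set $G=\{\|\Psi\|^2\ge c_1V\}$ has measure at least $c_1$ for a constant $c_1>0$. Set
$$q=\lfloor c_1V/\epsilon^2\rfloor,\qquad\Phi(u)=(u/\|u\|)^{\otimes q},$$
where our choices will ensure $q\ge1$. The inequality $1-t^q\le q(1-t)$ on $[-1,1]$ shows that $\Phi$ is $(1/\epsilon)$-Lipschitz on $\Psi(G)$.

Reflecting the tokens inside one cube preserves the law of $X$, changes the sign of that $\Psi_B$, and fixes the others. We may therefore insert independent random signs in $\sum_B\langle\Psi_B(X),\Psi_B(X')\rangle$. Each term is at most $V/J$ in absolute value, so Khintchine's inequality gives
$$\mathbb E\langle\Psi(X),\Psi(X')\rangle^{2q}\le(2qV^2/J)^q.$$
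Dividing by $(c_1V)^{2q}$ proves Condition 2 with
$$H=\frac q2\log\frac{c_1^2J}{2q}.\tag{4}$$

**Choice of $J$.** Let $m$ be $M$, $M\log\mu$ or $M\mu^{1-2/d}$ according as $d=1$, $d=2$ or $d\ge3$. By Claim 1, $S\le Cm$ for $d=1$, and $S\le Cm\log\mu$ otherwise.

If $\epsilon>n$, then $S\le n\,s(n^{-2})\le C$. If $\epsilon\le n$ and $m$ is bounded, then $S\le C\log n$. So we may assume that $m$ exceeds any chosen constant.

- For $d=1$, take $J=\lceil C_1M\rceil$ with $C_1$ large. Then $q\asymp m$ and $J/q\ge C_1^2/c_1$. Also $D=J\le n$ for large $\mu_0$, and $\epsilon D\le2C_1$.
- For $d=2$, take $J=\lceil(M\sqrt\mu)^{1/2}\rceil^2\asymp M\sqrt\mu$. Then $N\asymp\sqrt\mu$, $q\asymp m$ and $J/q\asymp\sqrt\mu/\log\mu$. Also $D\le4M\mu^{5/8}\le4n$. Since $M\mu^{3/8}\ge cm\ge c$, we get $\epsilon^2D\le4\mu^{5/8}\le Cn$.
- For $d\ge3$, take $J=\lfloor n^{1/d}\rfloor^d$. Then $q\asymp m$ and $J/q\asymp\mu^{2/d}$. Also $D\le n$ and $\epsilon^2D^{2/d}\le n/m\le n$.

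In each case Condition 1 holds, and (4) gives $H\ge cS$ when $\mu_0$ is large. ∎

### C.2 Proof of Lemma 12

Constants in this proof may also depend on $a$.

**Output directions.** For a small constant $\eta$, let $K$ be the largest $d$-th power not exceeding $\max(1,\eta D/a)$. Then $K\le D\le CK$. Take $K$ cubes of side $\ell=K^{-1/d}$, and put
$$\tau=\eta\ell\sqrt{n/K},\qquad v_B=z_B/\max(\|z_B\|,\tau).$$
The $v_B(X)$ have disjoint supports and norm at most one. The map $X\mapsto(v_B(X))_B$ is $(1/\tau)$-Lipschitz.

The variable $\|z_B\|^2$ is a sum of independent terms in $[0,\ell^2]$, with total mean $c_2\ell^2n/K$ for some $c_2=c_2(d)>0$. If $K\le\eta n$ and $\eta^2\le c_2/2$, Chebyshev's inequality gives $\Pr[\|z_B\|<\tau]\le4\eta/c_2$. If $K>\eta n$, then $K=1$ and $\tau\le\sqrt\eta$, so this probability is at most $2d\sqrt\eta$. Fix $\eta$ small enough that in both cases
$$\int_G\|v_B\|^2\ge\frac1{2a}.\tag{5}$$

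**A random map.** Rescale $\Phi$ to a 1-Lipschitz map on $U=\Psi(G)/\epsilon$. Take independent standard Gaussian vectors $\xi_B$, and define maps from $U$ to $\mathbb R^K$ by
$$\gamma_B(u)=K^{-1/2}\langle\xi_B,\Phi(u)\rangle,\qquad h_B(u)=K^{-1/2}\operatorname{clip}\langle\xi_B,\Phi(u)\rangle,$$
where clipping is to $[-1,1]$.

Fix $u\in U$ and $r>0$. Consider the Gaussian process $\langle w,\gamma(u')-\gamma(u)\rangle$, indexed by unit vectors $w$ and points $u'\in U$ within $r$ of $u$. Its increments have variance at most $\frac2K(r^2\|w-w'\|^2+\|u'-u''\|^2)$. Compare it with $\sqrt{2/K}\,(r\langle g,w\rangle+\langle g',u'-u\rangle)$, for independent standard Gaussian $g,g'$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{\|u'-u\|\le r}\|\gamma(u')-\gamma(u)\|\le\sqrt2\,r\big(1+\sqrt{D/K}\big)\le C_0r,$$
with a constant $C_0\ge2$.

**Making it Lipschitz.** Fix an integer $t\ge1$, and put $\lambda=C_0t^2$ and $\rho=2^{-t}$. Call $u$ *good* if
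$$\sum_{i=1}^t2^i\sup_{\|u'-u\|\le2^{-i}}\|\gamma(u')-\gamma(u)\|\le\lambda.$$
Each $u$ is good with probability at least $1-1/t$. Since $\|h\|\le1$, a good $u$ satisfies
$$\|h(u')-h(u)\|\le2\lambda\max(\|u'-u\|,\rho)\qquad\text{for all }u'\in U.$$
Thus $h$ is $2\lambda$-Lipschitz on a maximal $\rho$-separated set of good points. By Kirszbraun's theorem, it extends from this set to $\mathbb R^D$ with the same constant. Clip the coordinates of the extension to $[-K^{-1/2},K^{-1/2}]$, and call the result $\tilde h$. (Take $\tilde h=0$ if no point is good.) Then $\|\tilde h-h\|$ is at most $4\lambda\rho$ at good points, and at most $2$ on the rest of $U$.

For a map $\varphi$ with values in $\mathbb R^K$, write
$$T\varphi(X)=\epsilon\sum_B\varphi_B(\Psi(X)/\epsilon)\,e_1v_B(X)^T.$$
The map $T\tilde h$ is equivariant and has norm at most $\epsilon$. Each token contributes to at most two of the differences $v_B(X)-v_B(Y)$. So, by Condition 1, its Lipschitz constant is at most
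$$2\lambda a+\frac{2\epsilon}{\tau\sqrt K}\le2\lambda a+\frac{2a}\eta=:A.$$
Hence $T\tilde h/A\in\mathcal L_{\rm PE}$, and $\mathcal N$ approximates it.

**Counting.** All norms and inner products of functions are now in $L^2(G)$. Discard the elements of $\mathcal N$ with norm above $2\epsilon$, since they approximate none of our targets. The distance from $Th$ to $A\mathcal N$ has root mean square at most $\epsilon(Ab+\omega_t)$, where
$$\omega_t^2=16\lambda^2\rho^2+4/t\to0\qquad(t\to\infty).$$
For a standard normal $\xi$, we have $\mathbb E[\xi\operatorname{clip}\xi]=\Pr[|\xi|\le1]>1/2$. Together with (5), this gives $\mathbb E\langle T\gamma,Th\rangle\ge\epsilon^2/(4a)$. Also $\mathbb E\|T\gamma\|^2\le\epsilon^2$. By Cauchy–Schwarz,
$$\frac{\epsilon^2}{4a}\le A\,\mathbb E\max_{g\in\mathcal N}\langle T\gamma,g\rangle+\epsilon^2(Ab+\omega_t).\tag{6}$$
Choose $t$, and then $b$, so that $Ab+\omega_t\le1/(8a)$.

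For $g\in\mathcal N$, let $g_B(X)=\langle g(X),e_1v_B(X)^T\rangle$, so that $\sum_B\|g_B\|^2\le4\epsilon^2$. The variable $\langle T\gamma,g\rangle$ is centered Gaussian. By Condition 2 and Cauchy–Schwarz, its variance is
$$\frac{\epsilon^2}K\sum_B\Big\|\int_Gg_B(X)\,\Phi(\Psi(X)/\epsilon)\,dX\Big\|^2\le4\epsilon^4e^{-H}.$$
The expected maximum in (6) is therefore at most $2\epsilon^2\sqrt{2e^{-H}\log|\mathcal N|}$. This proves $\log|\mathcal N|\ge ce^H$. Decrease $b$ if necessary. ∎

### C.3 Proof of Lemma 13

We use two published results.

- Consider a class of classifiers with $p$ real parameters, computed with $t$ arithmetic operations, comparisons and evaluations of $\exp$. Its VC dimension is $O(t^2p^2)$ (Anthony & Bartlett, 1999, Theorem 8.14).
- A class of $[-\epsilon,\epsilon]$-valued functions of pseudo-dimension at most $p\ge1$ has, under any probability measure, an $L^2$ cover of radius $\eta\epsilon$ and cardinality $(2/\eta)^{O(p)}$, for $0<\eta<1$ (Haussler, 1995).

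Padding with zeros embeds all general Transformers of size at most $W$ in one architecture, whose depth, embedding dimension and $h,m,r$ all equal $W$. It has $(nW)^C$ parameters and is evaluated in $(nW)^C$ operations. Each clipped output entry therefore has pseudo-dimension at most $(nW)^C$. Cover each of the $dn$ entries at radius $\eta\epsilon/\sqrt{dn}$, and take the product of the covers. ∎

## D Proofs of Theorem 4 and Corollary 5

**Upper bound in Theorem 4.** Use $Z=X$ and the Legendre basis. The last step of Appendix B.1 gives $\sum_kk_{ij}\|\hat F_k\|^2\le1/4$. Proposition 7 with all $\nu_j=\epsilon^{-2}$ gives $|\Lambda|\le\exp(dn\,s(\epsilon^{-2}))$.

Take $E_{:,j}=(j-1)e_1$ and quantize the box $[0,n]\times[0,1]^{d-1}$. The histogram now determines the ordered quantized input, and a token's cell determines its position. Lemmas 8 and 9 apply with $P(L)$ replaced by the identity and $n$ times as many cells. To restore $f(0)$, the circuit also returns the position, which is kept in the top bits during decoding. Carry out the rescaling and clipping inside the circuit, with signed outputs offset to be nonnegative. For each position, one interval update then removes the position tag and adds the corresponding column of $f(0)$, rescaled to the units of the output.

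To keep these last updates from interfering, space the tags by more than the total range of the first output coordinate, including $f(0)$, and place them all above that range. On the exceptional set of quantization the network is continuous and bounded uniformly in the transition width $\eta'$, so this set contributes arbitrarily little error as $\eta'\to0$.

**Lower bound in Theorem 4.** In Appendix C.2, take $K=D=n$ and let the $v_B$ be the standard basis vectors of $\mathbb R^n$. Let $\Psi(X)$ be the first row of $X$ minus $1/2$. The proof now produces functions in $\mathcal L$, and needs neither invariance nor Condition 1.

For $\epsilon\le c$, use the map $\Phi$ of Appendix C.1.1 with $G=\Omega$. It gives $e^{-2H}=(8\epsilon)^n$. For $\epsilon\ge C$, use the tensor power of Appendix C.1.2 with $J=n$ and $V=n/4$. If $q\ge1$, then (4) gives $H\ge cn\epsilon^{-2}\log\epsilon$. If $q=0$, then $n\,s(\epsilon^{-2})\le C\log n$ and there is nothing to prove.

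Thus $H\ge cn\,s(\epsilon^{-2})$ in every nontrivial case, with intermediate $\epsilon$ handled by (1). Conclude as in Section 4.3. ∎

**Corollary 5.** Put $\omega=\epsilon/4$. Subdividing segments shows that $f$ is $(2\omega/\delta)$-Lipschitz on a maximal $\delta$-separated subset of $\Omega$. A Kirszbraun extension $f'$ from this subset is uniformly within $3\omega$ of $f$. Averaging $f'(XP)P^T$ over all permutations makes it equivariant and preserves both bounds.

Apply Theorem 2 to $\delta f'/(2\omega)$ with error $\delta/2$, and rescale the output using $d$ affine updates. The total error is at most $4\omega=\epsilon$, and (1) gives the stated number of blocks. ∎
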